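# Solvability and basis stability of a linear program with independent random rows

Claude

*Autonomous unpublished manuscript*

Let the $m$ rows of a system $Ax=b$, $x\ge 0$ be independent random vectors. Give each row a compact convex uncertainty set such that every open halfspace missing the set has probability at most $\varepsilon$. We prove that if the system is solvable for all rows from these sets, then the random system is solvable with probability at least $1-20m^5\varepsilon$, although its rows may lie outside the sets almost surely. A union bound over Rohn's finite reduction gives a factor exponential in $m$ instead. If the $n$ columns are independent as well, a basis that is stable over such row sets and column sets stays optimal with probability at least $1-(3m+n)\varepsilon$. For independent rows confined to a basis stable interval family, we find the exact law of the optimal solution, under a continuity assumption and for connected supports.

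linear program; random data; strong solvability; basis stability; robust optimization; distribution problem

## Introduction

We study the linear programming problem

$$\max\{c^Tx;\ Ax=b,\ x\ge 0\} \tag{1}$$

with an $m\times n$ matrix $A$ and inexact data. In interval linear programming the data range over boxes,

$$A\in A^I,\qquad b\in b^I,\qquad c\in c^I. \tag{2}$$

Rohn found two finite reductions for this family. Feasibility of all its members is decided by $2^m$ of them [16]. The family is called *$B$-stable* if the basis $B$ yields a nondegenerate optimal solution for every member, and this is decided by $4^m$ members [18]. Testing $B$-stability is co-NP-hard [13].

Both criteria guard against all errors being extreme at once. When the errors are independent random variables, one would settle for feasibility or stability with high probability, and would expect much wider tolerances in return. For inequality constraints, robust optimization achieves this [6–9] by means of sets of the following kind.

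**Definition.** A nonempty compact convex set $U$ is an *$\varepsilon$-envelope* of a random vector $r$ if

$$P\Big(r^T\xi>\max_{w\in U}w^T\xi\Big)\le\varepsilon\quad\text{for each vector }\xi .$$

For example, let the coordinates of $r$ be independent, with $Er_j=r_j^0$ and $|r_j-r^0_j|\le\delta_j$. As in [6], Hoeffding's inequality shows that

$$U(t)=\{(r^0_j+\delta_jz_j)_j;\ \|z\|_\infty\le1,\ \|z\|_2\le t\} \tag{3}$$

is an $e^{-t^2/2}$-envelope of $r$, in any dimension. An envelope need not contain the random vector. If more than $t^2$ errors are nonzero and extreme, then $r$ lies outside $U(t)$.

A fixed $x$ that satisfies $m$ inequalities throughout their envelopes satisfies the random inequalities with probability at least $1-m\varepsilon$. This argument breaks down for the equations in (1). Their solution depends on all the errors, so the definition cannot be applied to it. There are two immediate remedies. One can enlarge (3) until it contains the row, which in general takes $t$ of order $\sqrt n$. Or one can use a union bound over the $2^m$ points of Rohn's reduction, which takes $t$ of order $\sqrt m$. We know of no better guarantee for general equations with a random matrix.

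Our main result, Theorem 1, shows that independence of the rows turns the factor $2^m$ into a polynomial. Hence $t$ of order $\sqrt{\log m}$ suffices, just as for inequalities, and this order is best possible. No basis is assumed to be stable, and the distributions of the rows are arbitrary. The same guarantee holds for the optimal value. For square systems that are nonsingular over the envelopes, Theorem 2 gives the best possible bound $(1-2\varepsilon)^m$. It yields a probabilistic counterpart of Rohn's stability theorem (Theorem 3). These theorems give sufficient conditions, and we do not claim that their hypotheses are always easy to check. A simple sufficient test accompanies Theorem 3.

The method also applies to the distribution problem of stochastic programming, which asks for the law of the optimal solution. Approximations and limit theorems go back to Babbar [3] and Prékopa [15]; see [14] for recent work. Theorem 4 gives the exact law for independent rows within a $B$-stable family, under assumptions of continuity and connectedness. For $m=1$ this is Geary's transformation of a ratio [12]. Its closest relatives in higher dimension are the generalized ham-sandwich theorems of [4] and [21], the second of which can be read as a version for rows uniformly distributed on finite sets. We end by extending a positivity threshold for Gaussian systems, known from [1,10] for special variance patterns.

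## Auxiliary results

We write $r_i=(a_i,b_i)$ for the $i$th row of $(A,b)$ and put $\hat x=(x,-1)$, so that the $i$th equation reads $r_i^T\hat x=0$. Let $Y=\{-1,1\}^m$.

The first proposition is a form of Rohn's reduction [16] for convex row sets. The argument is standard; compare [5].

**Proposition 1.** *Let $X\subset\mathbb R^n$ be convex and let $U_1,\dots,U_m\subset\mathbb R^{n+1}$ be nonempty, compact and convex. Suppose that every system with rows $w_i\in U_i$ has a solution in $X$. Then for each $\gamma>0$ and $y\in Y$ there is an $x_y\in X$ such that*

$$y_i\,w^T\hat x_y\ge-\gamma\quad\text{for all } i \text{ and all } w\in U_i .$$

**Proof.** Each point of the compact convex set $W=\operatorname{Conv}\bigcup_i y_iU_i$ has the form $w=\sum_i\mu_iy_iw_i$ with $w_i\in U_i$. A solution $x\in X$ of the system with rows $w_i$ gives $w^T\hat x=0$. By the minimax theorem [20],

$$\sup_{x\in X}\min_{w\in W}w^T\hat x=\min_{w\in W}\sup_{x\in X}w^T\hat x\ge0. \qquad\square$$

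The next two propositions replace the union bound. Let $\Omega_1,\dots,\Omega_m$ be probability spaces, and let $\Omega_I=\prod_{i\in I}\Omega_i$ carry the product measure. The *section* of a set $N\subset\Omega_I$ over $\omega\in\Omega_{I\setminus\{i\}}$ is $\{\omega_i\in\Omega_i;\ (\omega_i,\omega)\in N\}$.

For the moment let the spaces be finite and uniform, and fix $q\in(0,1)$. For a function $f\ge0$ on $\Omega_I$, let $E_if$ be its average over the $i$th variable, which is a function on $\Omega_{I\setminus\{i\}}$. Put

$$M(f)=E\,f^{1-q},\qquad Df=(E_if)_{i\in I}.$$

Thus $Df$ is a list of functions. We extend $M$ to lists by summation and $D$ by concatenation, and we compare lists term by term. Both $M$ and $D$ are monotone. We call $f$ *$R$-thick* if

$$\sum_{i\in I}\Big(\frac f{E_if}\Big)^q\le R\quad\text{wherever } f>0 .$$

A list is $R$-thick if all its members are.

**Proposition 2.** *Let $f\ge0$ and $R>0$.*

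(a) *If $f$ is $R$-thick, then $M(Df)\le R\,M(f)$, the list $Df$ is $R$-thick, and each nonempty section of the support of $f$ has probability at least $R^{-1/q}$.*

(b) *There is an $R$-thick function $g$ with $0\le g\le f$ and*

$$M(f)-M(g)\le\frac{M(Df)-M(Dg)}R .$$

**Proof.** (a) With the last two expectations restricted to the support of $f$, we have

$$M(Df)=\sum_iE\big[f\,(E_if)^{-q}\big]=E\Big[f^{1-q}\sum_i(f/E_if)^q\Big]\le R\,M(f).$$

Fix $i$ and a point $\omega$ with $E_if(\omega)>0$. Let $\mu$ be the probability measure on $\Omega_i$ proportional to $f(\cdot,\omega)$. For $j\ne i$ we have, at $\omega$,

$$\frac{E_jE_if}{E_if}=\frac{E_iE_jf}{E_if}\ge E_\mu\frac{E_jf}f .$$

The function $s\mapsto s^{-q}$ is decreasing and convex, so $(E_if/E_jE_if)^q\le E_\mu(f/E_jf)^q$. Summing over $j$ shows that $E_if$ is $R$-thick. Finally, $f(\cdot,\omega)\le R^{1/q}E_if(\omega)$, and averaging this over the section gives the last assertion.

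(b) Let $g$ maximize $R\,M(g)-M(Dg)$ over the compact set $0\le g\le f$. Comparison with $f$ gives the inequality. If $g(\omega)>0$, then $g(\omega)$ may be decreased, so the partial derivative of the objective with respect to $g(\omega)$ is nonnegative. This derivative is a positive multiple of $Rg^{-q}-\sum_i(E_ig)^{-q}$. Hence $g$ is $R$-thick. $\square$

For $v\in\{-1,0,1\}^m$ let $I(v)=\{i;\ v_i=0\}$, and let $e_i$ be the $i$th unit vector.

**Proposition 3.** *Let $\Omega_1,\dots,\Omega_m$ be arbitrary probability spaces. For each $v\in\{-1,0,1\}^m$ let $N_v\subset\Omega_{I(v)}$ be measurable, with $N_v=\emptyset$ if $I(v)=\emptyset$. Suppose that, for all $v$ and all $i\in I(v)$, the section of $N_v$ over each point outside $N_{v+e_i}\cup N_{v-e_i}$ has probability at most $\eta$. Then*

$$P(N_0)\le10m^5\eta .$$

Eliminating the variables in a fixed order gives only $(2^m-1)\eta$. The proof uses all orders at once. The averaging in its part (iii) is borrowed from the analysis of the game of Dietz and Sleator [11], now known as the cup game.

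**Proof.** (i) *Reduction to finite spaces.* Draw $K$ independent samples from each $\Omega_i$, and replace $\Omega_i$ by the uniform space on their indices. The expected measure of $N_0$ in the new spaces is $P(N_0)$. Fix $\gamma>0$. The hypothesis concerns at most $m3^mK^{m-1}$ sections. For a section in direction $i$, condition on the samples from the other spaces. By Hoeffding's inequality, it violates the hypothesis with $\eta+\gamma$ in place of $\eta$ with probability at most $e^{-2K\gamma^2}$. Letting $K\to\infty$ and then $\gamma\to0$, we see that it suffices to treat finite uniform spaces and $\eta>0$.

Fix $q\in(0,1)$ and put $H=\sum_{k=1}^{m-1}1/k$. In (ii) and (iii) we show that if $N_0$ supports a nonzero $R$-thick function, then

$$R\ge48^{-H}\eta^{-q}. \tag{4}$$

(ii) *A sequence of lists.* Let $R_j=4^jR$, and let $\ell\ge0$ be the least integer with $R_\ell\ge\eta^{-q}$. If $\ell=0$, then (4) holds, so let $\ell\ge1$. For $j<\ell$ we have $R_j^{-1/q}>\eta$. Proposition 2(a) and the hypothesis therefore give the following fact.

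($*$) If $j<\ell$ and $g$ is $R_j$-thick and supported in $N_v$, then $E_ig$ is supported in $N_{v+e_i}\cup N_{v-e_i}$ for each $i\in I(v)$.

Choose $v^*$ with $|I(v^*)|$ minimal such that $N_{v^*}$ supports a nonzero $R$-thick function $f$. We construct nonzero lists $Z_k$ and integers $j_k\le\ell$ with two properties. First, $Z_k$ is $R_{j_k}$-thick. Second, if $j_k<\ell$, then each member of $Z_k$ is supported in a union of two sets $N_v$ with $|I(v)|<|I(v^*)|$. We start with $Z_0=Df$ and $j_0=0$, and we stop when $j_k=\ell$.

Let $j_k<\ell$ and put $J=j_k+1$. Restrict each member of $Z_k$ to one of its two sets, chosen so as to keep at least half of its value of $M$. The resulting list $G_{J+1}\le Z_k$ satisfies

$$M(G_{J+1})\ge\tfrac12M(Z_k),\qquad M(DG_{J+1})\le M(DZ_k)\le\tfrac14R_J\,M(Z_k).$$

Repeated use of Proposition 2(b) gives lists $G_{J+1}\ge G_J\ge\dots\ge G_0$ such that, for $0\le j\le J$, the list $G_j$ is $R_j$-thick and

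$$M(G_{j+1})-M(G_j)\le\frac{M(DG_{j+1})-M(DG_j)}{R_j}.$$

By the choice of $v^*$ we have $G_0=0$. Adding these inequalities, we get

$$M(G_{J+1})\le\frac{M(DG_{J+1})}{R_J}+3\sum_{j=1}^J\frac{M(DG_j)}{R_j}.$$

So the last sum is at least $M(Z_k)/12$. Since $\sum_{j=1}^J2^{j-J-1}<1$, some $j\in\{1,\dots,J\}$ satisfies $M(DG_j)/R_j\ge2^{j-J-1}M(Z_k)/12$. Put $j_{k+1}=j$ and $Z_{k+1}=DG_j$. Then

$$Z_{k+1}\le DZ_k,\qquad M(Z_{k+1})\ge2^{\,j_{k+1}-j_k}\,\frac{R_{j_{k+1}}}{48}\,M(Z_k). \tag{5}$$

The two required properties follow from Proposition 2(a) and ($*$). The members of $Z_0$ have at most $m-1$ variables, and each step removes one. Hence the construction stops at some $T\le m-1$ with $j_T=\ell$.

(iii) *Averaging.* Let $k<T$. By (5) we have $Z_T\le D^{T-k}Z_k$, so Proposition 2(a) gives

$$M(Z_T)\le R_{j_k}^{\,T-k}M(Z_k).$$

On the other hand, the powers of 2 in (5) multiply to $2^{\ell-j_k}\ge1$, so

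$$M(Z_T)\ge M(Z_k)\prod_{s=k+1}^T\frac{R_{j_s}}{48}.$$

Put $\rho_s=\ln R_{j_{T-s}}$ and $\mu_s=(\rho_0+\dots+\rho_{s-1})/s$. The two bounds together say that $\rho_s\ge\mu_s-\ln48$ for $1\le s\le T$. It follows that

$$\mu_{s+1}=\mu_s+\frac{\rho_s-\mu_s}{s+1}\ge\mu_s-\frac{\ln48}{s+1}.$$

Since $\mu_1=\rho_0$, we obtain $\rho_T\ge\mu_T-\ln 48\ge\rho_0-H\ln48$. Here $\rho_T=\ln R$ and $\rho_0=\ln R_\ell\ge\ln\eta^{-q}$, which proves (4).

(iv) *Conclusion.* Let $0<R<48^{-H}\eta^{-q}$, and apply Proposition 2(b) to the indicator function $f$ of $N_0$. By (4) the resulting $g$ vanishes, so

$$P(N_0)=M(f)\le M(Df)/R\le m/R.$$

Hence $P(N_0)\le m\,48^H\eta^q$. Now let $q\to1$. Since $H\le\ln m+0.58$, we have $48^H\le10m^4$. $\square$

The last proposition concerns square systems. It combines the Kac–Rice formula (see [2]), which here is just a change of variables, with multilinearity of the determinant.

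**Proposition 4.** *Let $n=m$ and let the rows $r_i$ be independent. Let $s_i>0$ be a Borel function of $r_i$ with $E(\|a_i\|/s_i)<\infty$. Let $\zeta_1,\dots,\zeta_m$ be independent of each other and of the rows, with a bounded continuous density $\varphi$. Put*

$$\tilde b_i=b_i+s_i\zeta_i,\qquad\tilde F_i(x)=P(a_i^Tx\ge\tilde b_i).$$

*Then $\tilde F:\mathbb R^m\to[0,1]^m$ is continuously differentiable, and for each closed set $C$,*

$$P(A\text{ is nonsingular and }A^{-1}\tilde b\in C)\ge\operatorname{vol}\tilde F(C).$$

**Proof.** Let $Q(x)$ be the random matrix whose $i$th row is $s_i^{-1}\varphi(r_i^T\hat x/s_i)\,a_i$. By dominated convergence, $\tilde F'(x)=EQ(x)$, and this matrix is continuous in $x$. Given the rows, with $A$ nonsingular, the vector $A^{-1}\tilde b$ has density $|\det Q(x)|$. For singular $A$ this determinant vanishes. The rows of $Q(x)$ are independent, so $E\det Q(x)=\det EQ(x)$. The probability in question is therefore

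$$\int_CE|\det Q(x)|\,dx\ge\int_C|\det\tilde F'(x)|\,dx\ge\operatorname{vol}\tilde F(C),$$

where the last step is the area formula. $\square$

## Main results

We begin with systems of arbitrary shape. The constraints of (1) are the case $X=\mathbb R^n_+$.

**Theorem 1.** *Let $X\subset\mathbb R^n$ be a convex polyhedron or a compact convex set. Let the rows $r_1,\dots,r_m$ of $(A,b)$ be independent, with $\varepsilon$-envelopes $U_1,\dots,U_m$. If every system with rows $w_i\in U_i$ has a solution in $X$, then*

$$P(Ax=b\text{ has a solution in }X)\ge1-20m^5\varepsilon .$$

**Comment.** With the envelopes (3), the failure probability is at most $\alpha$ as soon as $t^2\ge2\ln(20m^5/\alpha)$, whatever the number of variables.

The order $\sqrt{\log m}$ cannot be improved. Take $A=I$, a standard normal $b$, and $X=[-t,t]^m$. The intervals $|b_i|\le t$ give $e^{-t^2/2}$-envelopes, and the probability of solvability tends to zero if $t\le\theta\sqrt{2\ln m}$ with a fixed $\theta<1$. We do not know the best exponent of $m$, which lies between 1 and 5.

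Without independence the factor $2^m$ is unavoidable. Let $X$ be the unit simplex in $\mathbb R^Y$, let $b=0$, and choose $y^*\in Y$ uniformly at random. Let column $y^*$ of $A$ be $-y^*$. For $y\ne y^*$ put $A_{iy}=y_i$ if $y_i=y^*_i$, and $A_{iy}=my_i$ otherwise. Then $(y^*)^TA<0$, so the system is never solvable. Let $U_i$ be given by $0\le y_iw_y\le m$ for all $y$, with right-hand side zero. All systems with rows from these sets are solvable in $X$, by Rohn's existence theorem [17]. Yet $U_i$ is a $2^{-m}$-envelope. Indeed, $r_i^T\xi$ can exceed its maximum over $U_i$ only if $y^*$ contributes more than half of $\sum_y\max\{0,-y_i\xi_y\}$, and at most one $y^*$ does so.

**Proof.** Fix $\gamma>0$ and take the points $x_y$ from Proposition 1. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^Y$ put

$$x_\lambda=\sum_y\lambda_yx_y\in X,\qquad g_i(\lambda)=r_i^T\hat x_\lambda+\gamma\sum_y\lambda_yy_i .$$

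Let $\sigma=\pm1$, and let $\lambda$ be supported on $\{y;\ y_i=\sigma\}$. Then $\sigma w^T\hat x_\lambda\ge-\gamma$ for all $w\in U_i$, and $\sigma g_i(\lambda)=\sigma r_i^T\hat x_\lambda+\gamma$. The envelope property with $\xi=-\sigma\hat x_\lambda$ gives

$$P(\sigma g_i(\lambda)<0)\le\varepsilon. \tag{6}$$

For $v\in\{-1,0,1\}^m$ let $\Lambda_v$ be the face of $\Lambda$ spanned by those $y$ that agree with $v$ outside $I(v)$. Let $N_v$ be the set of tuples $(r_i)_{i\in I(v)}$ for which the functions $g_i$, $i\in I(v)$, have no common zero in $\Lambda_v$. This set is open, and it is empty if $I(v)=\emptyset$.

Let $i\in I(v)$, and fix a tuple of the other rows outside $N_{v+e_i}\cup N_{v-e_i}$. Then the functions $g_j$, $j\in I(v)\setminus\{i\}$, have common zeros $\lambda^+\in\Lambda_{v+e_i}$ and $\lambda^-\in\Lambda_{v-e_i}$. These points do not depend on $r_i$. By (6), we have $g_i(\lambda^+)\ge0\ge g_i(\lambda^-)$ with probability at least $1-2\varepsilon$. In that case the segment from $\lambda^-$ to $\lambda^+$, which lies in $\Lambda_v$, contains a common zero of all the affine functions $g_j$, $j\in I(v)$.

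Thus Proposition 3 applies with $\eta=2\varepsilon$. With probability at least $1-20m^5\varepsilon$, the functions $g_1,\dots,g_m$ have a common zero $\lambda$, and then $\|Ax_\lambda-b\|_\infty\le\gamma$. Letting $\gamma\downarrow0$, we find that $b$ lies in the closure of $AX$ with at least this probability. Under either assumption on $X$, the set $AX$ is closed. $\square$

**Corollary.** *Let $c,r_1,\dots,r_m$ be independent, with $\varepsilon$-envelopes $U_0,U_1,\dots,U_m$. Let $f_*$ be the infimum of the optimal value of (1) over all data from these envelopes, where an infeasible problem has value $-\infty$. Then the random problem has optimal value at least $f_*$ with probability at least $1-20(m+1)^5\varepsilon$.*

**Proof.** For real $z<f_*$, apply Theorem 1 to the system $Ax=b$, $c^Tx-s=z$, $x\ge0$, $s\ge0$. Then let $z\uparrow f_*$. $\square$

For a square system we put

$$F_i(x)=P(a_i^Tx\ge b_i),\qquad i=1,\dots,m. \tag{7}$$

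The map $F=(F_i)$ is deterministic, and we shall evaluate it at the random solution.

**Theorem 2.** *Let $n=m$ and $0\le\varepsilon<1/2$. Let the rows be independent, with $\varepsilon$-envelopes $U_i$. Suppose that every system with rows $w_i\in U_i$ has a nonsingular matrix, and let $S$ be the set of solutions of these systems. Denote by $\mathcal E$ the event that $A$ is nonsingular and $x^*=A^{-1}b\in S$.*

(a) *$P(\mathcal E)\ge(1-2\varepsilon)^m$.*

(b) *If $P(a_i^Tx=b_i)=0$ for all $i$ and all $x\in S$, then for each Borel set $W\subset[\varepsilon,1-\varepsilon]^m$,*

$$P(\mathcal E\text{ and }F(x^*)\in W)\ge\operatorname{vol}W .$$

**Comment.** The set $S$ need not be convex. Equality holds in both parts if $A=I$, the $b_i$ are uniform on $[0,1]$, and $U_i=\{e_i\}\times[\varepsilon,1-\varepsilon]$.

**Proof.** (i) Let $l_i(x)$ and $h_i(x)$ be the minimum and the maximum of $w^T\hat x$ over $w\in U_i$. For $\gamma\ge0$ put

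$$S_\gamma=\{x;\ l_i(x)\le\gamma,\ h_i(x)\ge-\gamma\text{ for all }i\}.$$

Since the $U_i$ are convex, $S_\gamma$ is the solution set obtained when each right-hand side may be moved further by at most $\gamma$. Hence $S_\gamma$ is compact, and these sets decrease to $S_0=S$ as $\gamma\downarrow0$.

Fix $\gamma>0$. In Proposition 4 take $\varphi$ supported in $[-1,1]$ and $s_i=\delta(1+\|a_i\|)$. Choose $\delta\in(0,\gamma]$ so small that $P(s_i>\gamma)\le\gamma$ for all $i$. Denote the resulting objects by $b^\gamma$ and $F^\gamma$. The envelope property gives

$$l_i(x)>\gamma\ \Rightarrow\ F^\gamma_i(x)\ge1-\varepsilon-\gamma,\qquad h_i(x)<-\gamma\ \Rightarrow\ F_i^\gamma(x)\le\varepsilon+\gamma. \tag{8}$$

We claim that

$$F^\gamma(S_\gamma)\supset(\varepsilon+\gamma,\,1-\varepsilon-\gamma)^m. \tag{9}$$

Let $u$ lie in this cube. Fix a system $A'x=b'$ with rows in the $U_i$, and consider the homotopy

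$$\tau(F^\gamma(x)-u)+(1-\tau)(A'x-b'),\qquad0\le\tau\le1 .$$

If $x\notin S_\gamma$, then by (8) the two vectors in parentheses have the same nonzero sign in some coordinate. So all zeros of the homotopy lie in $S_\gamma$. On a large ball, the Brouwer degree of $F^\gamma-u$ therefore equals $\operatorname{sgn}\det A'\ne0$. This proves (9).

(ii) Let $W\subset(\varepsilon,1-\varepsilon)^m$ be compact. Let $\mathcal E_\gamma$ be the event that $A$ is nonsingular and that $x^\gamma=A^{-1}b^\gamma$ satisfies $x^\gamma\in S_\gamma$ and $F^\gamma(x^\gamma)\in W$. For small $\gamma$, Proposition 4 and (9) give $P(\mathcal E_\gamma)\ge\operatorname{vol}W$.

Let $\gamma\to0$ along a sequence, keeping the same $\zeta_i$. With probability at least $\operatorname{vol}W$, infinitely many of the events $\mathcal E_\gamma$ occur. In that case $A$ is nonsingular and $x^*=\lim x^\gamma\in S$. Letting $W$ exhaust the open cube proves (a).

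(iii) Under the assumption of (b), dominated convergence shows that for nonrandom points $z^\gamma$,

$$z^\gamma\to z\in S\quad\Rightarrow\quad F^\gamma(z^\gamma)\to F(z). \tag{10}$$

We apply this to each outcome for which infinitely many $\mathcal E_\gamma$ occur, and obtain $F(x^*)\in W$. This proves (b) for compact subsets of the open cube. Inner regularity of the volume gives the general case. $\square$

We now return to problem (1). For a basis $B$, the subscripts $B$ and $N$ denote basic and nonbasic parts.

**Theorem 3.** *Let the rows $(a_i,b_i)$ be independent, with $\varepsilon$-envelopes $U_i$. Let the columns $(A_{\cdot j},c_j)$ be independent, with $\varepsilon$-envelopes $V_j$. Suppose that:*

(P) *for all data with rows in the $U_i$, the matrix $A_B$ is nonsingular and $A_B^{-1}b>0$;*

(D) *for all data with columns in the $V_j$, the matrix $A_B$ is nonsingular and the solution of $A_B^Tp=c_B$ satisfies $A_N^Tp\ge c_N$ [strictly].*

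*Then, with probability at least $1-(3m+n)\varepsilon$, problem (1) has a [unique] nondegenerate basic optimal solution with basis $B$.*

**Comment.** Both independence assumptions hold if the entries are independent. Suppose also that the entries lie in (2), with means at the midpoints, and use the envelopes (3). Then $B$-stability of (1), (2) implies (P) and (D), but these conditions can be much weaker.

Here is a sufficient test for (P), of the Krawczyk type [19]. Let $A^0,b^0$ be the midpoints and $\Delta,\beta$ the radii. Put $G=(A_B^0)^{-1}$, $x^0=Gb^0$ and

$$\sigma_i(x)=\Big(\beta_i^2+\sum_j(\Delta_B)_{ij}^2x_j^2\Big)^{1/2}.$$

Then (P) holds if $t\,|G|\,\sigma(x^0+d)<d$ for some vector $d$ with $0<d\le x^0$. Indeed, for all rows from the envelopes, the affine map $x\mapsto x-G(A_Bx-b)$ sends the box $|x-x^0|\le d$ into its interior. It therefore has exactly one fixed point, which lies in that interior. The transposed test encloses $p$ in (D).

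For instance, let $A_B^0=I$, $b^0=(1,\dots,1)^T$ and $\beta=0$, and let all entries of $\Delta_B$ equal $\delta$. The test with $d=x^0$ succeeds for $\delta<1/(2t\sqrt m)$. By contrast, $B$-stability fails for $\delta\ge1/m$, because $A_B$ can then be singular.

**Proof.** We may assume $\varepsilon<1/2$. A projection of an envelope is an envelope of the projected vector. By (P) and Theorem 2(a), with probability at least $1-2m\varepsilon$ the matrix $A_B$ is nonsingular and $A_B^{-1}b>0$.

Apply Theorem 2(a) also to $A_B^Tp=c_B$. With probability at least $1-2m\varepsilon$, this system has a unique solution $p$, and $p$ solves some system formed from columns in the sets $V_j$, $j\in B$. For such a $p$, condition (D) gives $w^T\hat p\ge0$ [$>0$] for all $j\notin B$ and all $w\in V_j$. A nonbasic column is independent of the basic ones, so it violates this inequality with conditional probability at most $\varepsilon$.

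The total failure probability is at most $4m\varepsilon+(n-m)\varepsilon$. Outside these events, $B$ is primal feasible, nondegenerate and [strictly] dual feasible. $\square$

The case $\varepsilon=0$ of Theorem 2 determines the law of the optimal solution. In the next theorem, $a_i$ denotes the $i$th row of $A_B$, and $F$ is given by (7).

**Theorem 4.** *Let (1), (2) be $B$-stable, and let the data be random within (2), with independent rows $(a_i,b_i)$. Suppose that $P(a_i^Tx=b_i)=0$ for all $i$ and all $x>0$. Let $x_B=A_B^{-1}b$ be the basic part of the optimal solution.*

(a) *The variables $F_1(x_B),\dots,F_m(x_B)$ are independent and uniform on $[0,1]$.*

(b) *If each row has a connected support, then for each $u\in(0,1)^m$ the system $F(x)=u$ has exactly one solution $x(u)$. Hence $x_B$ is distributed as $x(u)$ with $u$ uniform on the cube.*

**Comment.** The continuity assumption holds if the entries are independent and each row of $(A_B,b)$ has an entry without atoms. By (b), solving the random program is equivalent in law to solving $m$ chance constraints at independent uniform levels. If, in addition, $F$ is continuously differentiable on $F^{-1}((0,1)^m)$, then $x_B$ has density $|\det F'(x)|$ on this set.

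**Proof.** (a) The rows of the interval system are $0$-envelopes. By $B$-stability, Theorem 2 applies and all points of $S$ are positive. Part (b) of that theorem says that the law of $F(x_B)$ dominates the volume on $[0,1]^m$. Both are probability measures, so they are equal.

(b) By (9), for small $\gamma$ there is a point $z^\gamma\in S_\gamma$ with $F^\gamma(z^\gamma)=u$. By (10), any limit point of these points solves $F(x)=u$.

Suppose that $F(x)=F(x')=u$ with $x\ne x'$. Since $A_B$ is nonsingular throughout (2), there is an $i$ such that $w^T\hat x\ne w^T\hat x'$ for all $w$ in the support of row $i$. By connectedness we may assume that $w^T\hat x>w^T\hat x'$ throughout this support. As $F_i(x)=F_i(x')$, the open set $\{w;\ w^T\hat x>0>w^T\hat x'\}$ has probability zero, and so it misses the support. The closed sets $\{w;\ w^T\hat x\le0\}$ and $\{w;\ w^T\hat x'\ge0\}$ thus split the support into two disjoint parts. Both parts are nonempty because $0<u_i<1$. This contradicts connectedness. $\square$

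Finally, Proposition 4 can locate exactly the noise level at which a basis ceases to be feasible. Bizeul and Najim [10] proved the following threshold for $s_{ij}=1/m$. Akjouj and Najim [1] proved it for regular sparsity patterns whose degree is proportional to $m$, or is at least $\log m$ under an additional structural condition. Let $e$ be the vector of ones.

**Theorem 5.** *Fix $\theta>0$ and put $L=\theta\sqrt{2\ln m}$. Let $\Gamma$ be an $m\times m$ matrix with independent centred normal entries of variances $s_{ij}/L^2$. Suppose that $\sum_js_{ij}=1$ for all $i$, and that $s_*=\max_{i,j}s_{ij}\to0$ as $m\to\infty$. Then the probability that $(I-\Gamma)x=e$ has a positive solution tends to 1 if $\theta>1$, and to 0 if $\theta<1$.*

**Proof.** Put $\|x\|_i=(\sum_js_{ij}x_j^2)^{1/2}$. Fix $\gamma\in(0,1/3)$ and let $0<\delta\le\gamma/L$. In Proposition 4 take all the scales equal to $\delta$, and take the $\zeta_i$ standard normal, with distribution function $\Phi$. Then

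$$\tilde F_i(x)=\Phi\big(L(x_i-1)/\psi_i(x)\big),\qquad\psi_i(x)=(\|x\|_i^2+L^2\delta^2)^{1/2}.$$

Let $z\in\mathbb R^m$ satisfy $\|z\|_i\le\gamma L$ for all $i$. For $w\in[1-3\gamma,1+3\gamma]^m$ define $x(w)_j=1+z_jw_j/L$. Since $\|e\|_i=1$, we have $\big|\,\|x(w)\|_i-1\big|\le2\gamma$. Hence $w\mapsto\psi(x(w))$ maps this cube into itself. At a Brouwer fixed point, $\tilde F_i(x(w))=\Phi(z_i)$ for all $i$.

Now let $z$ be standard normal. The seminorm $\|z\|_i$ is $\sqrt{s_*}$-Lipschitz and has mean at most 1. By Gaussian concentration, the condition on $z$ fails with probability at most $m\exp(-(\gamma L-1)^2/(2s_*))$ for large $m$, and this tends to zero. With probability tending to 1 we also have

$$-\sqrt{2\ln m}\le\min_jz_j\le-(1-3\gamma)\sqrt{2\ln m}.$$

For such $z$, the point $x(w)$ belongs to the closed set

$$C=\Big\{x;\ 1-\frac{1+3\gamma}\theta\le\min_jx_j\le1-\frac{(1-3\gamma)^2}\theta\Big\}.$$

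Thus $\operatorname{vol}\tilde F(C)\to1$, uniformly in $\delta$. Apply Proposition 4 and let $\delta\to0$ for each $m$, as in the proof of Theorem 2. We find that, with probability tending to 1, the matrix $I-\Gamma$ is nonsingular and the solution lies in $C$. Since $\gamma$ is arbitrary, the least coordinate of the solution tends to $1-1/\theta$ in probability. $\square$
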